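\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,url}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\LARGE The Complexity of Enforcing Strong $K$-Step Opacity\\ for Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong $K$-step opacity ($K$-SSO) of an $n$-state automaton can be verified in time $2^{O(n)}$, whatever the value of $K$.
In this paper, we determine how far this extends to enforcement by a supervisor that is known to the intruder and observes the same events.
All running times are stated for a fixed event set.
We prove that if a nonblocking supervisor exists for $K=2(n+2)4^n$, then one exists for every $K$, even though strong infinite-step opacity may be impossible to enforce.
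This gives a decision algorithm with running time $2^{O(n^2)}$, independent of $K$.
We then prove, without any complexity-theoretic hypothesis, that the quadratic exponent is optimal and that supervisors may need $2^{\Omega(n^2)}$ states for $K\leq 2^n$.
Both lower bounds hold as soon as either nonblockingness is required or unobservable events can be controlled.
Finally, we show that the largest enforceable $K$ can be approximated within a factor $1+\varepsilon$, up to rounding, in time $(2/\varepsilon)^{O(n)}$.
\end{abstract}

\section{Introduction}\label{sec1}

A system is opaque if an intruder who knows its model and sees part of its behavior can never be certain that something secret has happened; see~\cite{Lafortune2018} for a survey.
Many secrets expire, so it is often enough to protect them for $K$ observable steps~\cite{Saboori2011}.
Falcone and Marchand~\cite{Falcone2015} introduced the strong form of this requirement, \emph{strong $K$-step opacity} ($K$-SSO): every observation must have an explanation that avoids the secret states throughout the last $K$ steps.

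The first algorithms for $K$-SSO store information about each of these steps.
The $K$-step recognizer of Ma, Yin, and Li~\cite{Ma2021} serves for both verification and supervisory control.
For an $n$-state system whose controllable events are observable, it yields a maximally permissive supervisor in time $O(|\Sigma_o|2^{(K+2)n})$ (see also the comparison in~\cite{Han2024}).
Wintenberg et al.~\cite{Wintenberg2022} gave related language-based verification methods.
Han, Zhang, and Li~\cite{Han2022} and Balun and Masopust~\cite{Balun2022} then removed $K$ from the cost of verification, obtaining time $2^{O(n)}$.
In~\cite{Han2022} one also finds an exponential upper bound on $K$ beyond which the answer no longer changes, and more efficient enforcement is proposed as the next problem.
The follow-up~\cite{Han2024} obtains a $K$-independent algorithm for a different mechanism, which deletes transitions before the system starts.

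For supervisory control, the natural questions are therefore whether $K$ can be removed as well, and at what price.
A verifier can examine one window of $K$ steps at a time.
A supervisor has to protect all overlapping windows with the same decisions.
We show that this difference changes the complexity from $2^{O(n)}$ to $2^{\Theta(n^2)}$.

Throughout, the supervisor and the intruder observe the same events, and the intruder knows the supervisor.
We use the notion of $K$-SSO from~\cite{Falcone2015}; Remark~\ref{re:def} compares it with the variant in~\cite{Han2022}.
Our algorithms allow nondeterministic systems, unobservable controllable events, and a nonblocking requirement.
For a fixed event set, the contributions are the following.
\begin{itemize}
\item \emph{An upper bound on $K$.}
If $K$-SSO can be enforced for $K^*=2(n+2)4^n$, then it can be enforced for every $K$ (Theorem~\ref{th:cutoff}).
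This does not reduce the problem to strong infinite-step opacity (Example~\ref{ex:wait}).
It follows that enforceability is decidable in time $2^{O(n^2)}$ for all $K$, and in time $2^{O(n)}$ for $K\geq K^*$ (Theorem~\ref{th:alg}).
\item \emph{Matching unconditional lower bounds.}
For some $\gamma>0$, no algorithm decides enforceability in time $O(2^{\gamma n^2})$, and some instances with $K\leq 2^n$ require supervisors with $2^{\gamma n^2}$ states (Theorem~\ref{th:lower}).
This holds for deterministic systems in each of two settings: with nonblockingness and only observable controllable events, and with unobservable controllable events and no nonblockingness.
\item \emph{An approximation scheme.}
If $\lfloor(1+\varepsilon)K\rfloor$-SSO can be enforced, where $K\geq1$ and $0<\varepsilon\leq1$, then $K$-SSO can be enforced with $nK(12/\varepsilon)^n$ states.
The largest enforceable $K$ can be approximated accordingly in time $(2/\varepsilon)^{O(n)}$ (Theorem~\ref{th:approx}).
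\end{itemize}

Several tools are adapted from earlier work.
The treatment of nonblockingness is a fixed-point computation in the spirit of~\cite{Yin2016}, combined with a breakpoint construction~\cite{Miyano1984}.
Our checkpoints follow the alternating-color technique of~\cite{Kupferman2009}, which was used in~\cite{Tentrup2016} to approximate optimal Prompt-LTL bounds within a factor of two.
The lower bound uses nondeterministic error detection as in~\cite{Meyer1972} and stores data in the timing of events, an idea familiar from timed automata~\cite{Alur1994}.
Its main new step is to show that the $K$-SSO requirement can force a supervisor to preserve $\Omega(n\log K)$ bits without error, for suitable $K$ ranging from polynomial to exponential in $n$.

Section~\ref{sec2} fixes the model.
Section~\ref{sec3} develops the algorithms and the upper bound on $K$.
Section~\ref{sec4} proves the lower bounds, and Section~\ref{sec5} concludes.

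\section{Preliminaries}\label{sec2}

A \emph{system} is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0,X_m)$ with transition function $\delta:X\times\Sigma\to2^X$, initial states $X_0$, and marked states $X_m$.
We write $n=|X|$.
The set of secret states is $X_S\subseteq X$.
The event set has two partitions, $\Sigma=\Sigma_o\cup\Sigma_{uo}$ into observable and unobservable events and $\Sigma=\Sigma_c\cup\Sigma_{uc}$ into controllable and uncontrollable events.
The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events.

A \emph{run} is a sequence $x_0\xrightarrow{\sigma_1}x_1\cdots\xrightarrow{\sigma_j}x_j$ with $x_0\in X_0$ and $x_i\in\delta(x_{i-1},\sigma_i)$.
Its \emph{observation} is $P(\sigma_1\cdots\sigma_j)$.
We say that $x_i$ is visited at \emph{time} $|P(\sigma_1\cdots\sigma_i)|$.

A \emph{supervisor} is a map $S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq S(\alpha)$ for all $\alpha$.
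The runs of the closed loop $S/G$ are those with $\sigma_i\in S(P(\sigma_1\cdots\sigma_{i-1}))$ for all $i$.
The supervisor is \emph{nonblocking} if every run of $S/G$ extends to a run of $S/G$ that ends in $X_m$.
This requirement is void when $X_m=X$.
A supervisor \emph{has $J$ states} if its decisions on the observations of $S/G$ are the outputs of a deterministic $J$-state Moore machine reading those observations.

A \emph{mode} is a set $g$ with $\Sigma_{uo}\cap\Sigma_{uc}\subseteq g\subseteq\Sigma_{uo}$.
There are $\mu=2^{|\Sigma_c\cap\Sigma_{uo}|}$ modes.
Our upper bounds on running time omit a factor polynomial in $|\Sigma|$ and $\mu$, and the time needed to read $K$, which is given in binary.

\section{Enforcement of strong $K$-step opacity}\label{sec3}

\subsection{The enforcement problem}

\begin{definition}[$K$-SSO]\label{de:sso}
The closed loop $S/G$ is $K$-SSO if, for each of its observations $\alpha$, it has a run with observation $\alpha$ that visits no secret state at any time $\geq|\alpha|-K$.
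A nonblocking supervisor with this property is called a \emph{$K$-solution}.
The \emph{enforcement problem} asks, given $G$ and $K$, whether a $K$-solution exists.
\end{definition}

A $K$-solution is also a $K'$-solution for every $K'\leq K$.
Strong infinite-step opacity (Inf-SSO) is the case $K=\infty$.
We assume $X_0\not\subseteq X_S$, since otherwise there is no solution.

\begin{remark}\label{re:def}
For deterministic systems, Definition~\ref{de:sso} is the notion of~\cite{Falcone2015,Ma2021}.
The variant in~\cite{Han2022} considers each run with observation $\alpha$ that visits a secret at a time $i\geq|\alpha|-K$.
It asks for a run with the same observation that is non-secret from some state visited at time $i$ onward.
Definition~\ref{de:sso} implies this variant.
The converse holds if $G$ is \emph{normal}~\cite{Balun2022}, that is, if no unobservable transition leads from a secret to a non-secret state.
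Indeed, the new run then visits no secret at any time $\geq i$, and we can repeat the replacement until no secret is left in the window.
Our upper bounds thus apply to the variant on normal systems.
Our lower bounds use normal systems and apply to both notions.
\end{remark}

For a mode $g$ and $Y\subseteq X$, let $R_g(Y)$ be the set of states reachable from $Y$ by words in $g^*$.
For $\sigma\in\Sigma_o$, let $\Delta_{g,\sigma}(Y)=\delta(R_g(Y),\sigma)$.
Let $\tilde\Delta_{g,\sigma}$ be the same operator in the automaton obtained by deleting the secret states.

A \emph{history} is a sequence $(g_1,\sigma_1)\cdots(g_t,\sigma_t)$ of modes and observable events.
It determines the sets
\begin{align*}
Z_0&=X_0, & Z_j&=\Delta_{g_j,\sigma_j}(Z_{j-1}),\\
Y_{i,i}&=Z_i\setminus X_S, & Y_{i,j}&=\tilde\Delta_{g_j,\sigma_j}(Y_{i,j-1})\quad(j>i).
\end{align*}
Put $Y_{i,j}=Y_{0,j}$ for $i<0$.
Since $Y_{i,i+1}\subseteq Y_{i+1,i+1}$, we have
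\begin{equation}\label{eq:nested}
Y_{0,t}\subseteq Y_{1,t}\subseteq\cdots\subseteq Y_{t,t}=Z_t\setminus X_S.
\end{equation}
The history is \emph{$K$-covered} if $Y_{t-K,t}\neq\emptyset$.

Each observation $\sigma_1\cdots\sigma_t$ of $S/G$ gives a \emph{history of $S$}, with $g_j=S(\sigma_1\cdots\sigma_{j-1})\cap\Sigma_{uo}$.
Then $Z_t$ is the set of possible states immediately after $\sigma_t$, and $Y_{i,t}$ consists of those reached without a secret visit at any time $\geq i$.
Hence $S/G$ is $K$-SSO if and only if every history of $S$ is $K$-covered.

\subsection{Structure of checkpoint arenas}

An \emph{arena} is a possibly infinite, possibly nondeterministic automaton over the letters $(g,\sigma)$, with one initial state $q_{\rm in}$.
Each state $q$ carries a nonempty set $Z(q)\subseteq X$.
We require $Z(q_{\rm in})=X_0$, and $Z(q')=\Delta_{g,\sigma}(Z(q))$ for every $(g,\sigma)$-move from $q$ to $q'$.

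Let $W$ be a set of arena states.
Write $E_W(q,g)$ for the set of $\sigma\in\Sigma_o$ such that $q$ has a $(g,\sigma)$-move into $W$.
The mode $g$ is \emph{admissible} at $q$, with respect to $W$, if
\begin{itemize}
\item[(a)] $E_W(q,g)$ contains every $\sigma\in\Sigma_o\cap\Sigma_{uc}$ with $\Delta_{g,\sigma}(Z(q))\neq\emptyset$; and
\item[(b)] for every $x\in R_g(Z(q))$, either $R_g(x)\cap X_m\neq\emptyset$, or $\Delta_{g,\sigma}(x)\neq\emptyset$ for some $\sigma\in E_W(q,g)$.
\end{itemize}

\begin{definition}[Closed set]
Let $q_0\in W$ and $x_0\in Z(q_0)$.
A \emph{completion} of $(q_0,x_0)$ in $W$ consists of pairs $(q_i,x_i)\in W\times X$ and modes $g_i$ admissible at $q_i$, for $0\leq i\leq r$, such that:
\begin{itemize}
\item for each $i<r$ there is an event $\sigma_i$ with a $(g_i,\sigma_i)$-move from $q_i$ to $q_{i+1}$ and $x_{i+1}\in\Delta_{g_i,\sigma_i}(x_i)$;
\item $R_{g_r}(x_r)\cap X_m\neq\emptyset$.
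\end{itemize}
The set $W$ is \emph{closed} if every such pair $(q_0,x_0)$ has a completion in $W$.
The arena is \emph{winning} if some closed set contains $q_{\rm in}$.
\end{definition}

Enlarging $W$ or adding moves preserves admissibility and completions.
In particular, every arena has a greatest closed set.

\begin{lemma}\label{le:arena}
The following statements hold.
\begin{itemize}
\item[(i)] Suppose the arena is deterministic and all histories of some nonblocking supervisor label paths from $q_{\rm in}$. Then the arena is winning.
\item[(ii)] If the arena is winning, there is a nonblocking supervisor all of whose histories label paths from $q_{\rm in}$.
\item[(iii)] If only $Q$ arena states are reachable, the supervisor in (ii) has at most $n2^nQ$ states. Deciding whether the arena is winning and constructing the supervisor take time polynomial in $2^nQ$.
\end{itemize}
\end{lemma}

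\begin{proof}
(i) Let $W$ be the set of states reached by the histories of the supervisor.
After any such history, every observable event that can occur next in the closed loop leads into $W$.
The mode chosen by the supervisor therefore satisfies (a), and it satisfies (b) by nonblockingness.
Each $x\in Z(q)$ ends a closed-loop run with that history.
An extension of this run to $X_m$ gives a completion of $(q,x)$.

(ii) Let $W$ be closed with $q_{\rm in}\in W$.
Fix a shortest completion of each pair $(q,x)$, including its events, and call its length ${\rm dist}(q,x)$.
The supervisor stores a triple $(q,D,x)$ with $q\in W$ and $x\in D\subseteq Z(q)$.
Here $x$ is the state currently being guided to $X_m$, and the rest of $D$ is waiting.
Initially $q=q_{\rm in}$, $D=X_0$, and $x$ is arbitrary.

Let $g$ be the first mode of the fixed completion of $(q,x)$.
The supervisor enables $g\cup E_W(q,g)\cup\Sigma_{uc}$.
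By (a), the next observed event $\sigma$ belongs to $E_W(q,g)$.
Form $D^-$ by choosing one element from each nonempty set $\Delta_{g,\sigma}(y)$ with $y\in D\setminus\{x\}$.
The memory is updated as follows, with all choices fixed in advance.
\begin{itemize}
\item If the completion starts with the event $\sigma$, leading to $(q',x')$, the new memory is $(q',D^-\cup\{x'\},x')$.
\item Otherwise, choose a $(g,\sigma)$-successor $q'\in W$. Set $D'=D^-$ if $D^-\neq\emptyset$, and $D'=Z(q')$ if not; we call the latter case a \emph{refill}. The new memory is $(q',D',x')$ for some $x'\in D'$.
\end{itemize}
All histories label paths from $q_{\rm in}$.
Every update other than a refill decreases $(|D|,{\rm dist}(q,x))$ lexicographically.

Suppose that some closed-loop run has no extension to $X_m$.
By (b), it and all its extensions can be extended by another observable event.
We may thus extend it until a refill occurs, at which point its last state $y$ lies in $D$.
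While $y\neq x$, use (b) to choose $\sigma\in E_W(q,g)$ with $\Delta_{g,\sigma}(y)\neq\emptyset$, and extend the run to the element of $D^-$ chosen for $y$.
This causes no refill and keeps the last state in $D$.
After finitely many steps we therefore have $y=x$.
From then on, following the first steps of the fixed completions keeps $y=x$ and decreases the distance to zero.
The run then reaches $X_m$, a contradiction.

(iii) The number of memory triples is at most $n2^nQ$.
To find the greatest closed set of reachable states, start with all of them and repeatedly delete any $q$ for which some $(q,x)$ has no completion.
Each test, and the computation of shortest completions, is a graph search on at most $nQ$ pairs.
\end{proof}

We apply the lemma to arenas that record the sets $Y_{i,t}$ only at \emph{checkpoints} $i$ spaced $H$ steps apart.

\begin{definition}[Checkpoint arena]
For $d\geq0$ and $H\geq1$, the states of the deterministic arena $\mathcal B(d,H)$ are the tuples $(Z,Y^0,\ldots,Y^d,k)$ with
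\[
\emptyset\neq Y^0\subseteq\cdots\subseteq Y^d\subseteq Z\setminus X_S,\qquad 1\leq k\leq H.
\]
Such a state carries the set $Z$.
Initially $Z=X_0$, every $Y^e$ equals $X_0\setminus X_S$, and $k=H$.
Given $(g,\sigma)$, let $\bar Z=\Delta_{g,\sigma}(Z)$ and $\bar Y^e=\tilde\Delta_{g,\sigma}(Y^e)$.
The successor is
\[
\begin{cases}
(\bar Z,\bar Y^0,\ldots,\bar Y^d,k-1)&\text{if }k>1,\\
(\bar Z,\bar Y^1,\ldots,\bar Y^d,\bar Z\setminus X_S,H)&\text{if }k=1,
\end{cases}
\]
provided that this tuple is a state.
A move of the second kind is called a \emph{shift}.
\end{definition}

Since the sets are nested, $\mathcal B(d,H)$ has at most $H(d+3)^n$ states.
For $H=1$ and $\Sigma_c\subseteq\Sigma_o$, it is essentially the recognizer of~\cite{Ma2021} or the secret observer of~\cite{Wintenberg2022}.
We claim no novelty for that case or for its state count.

\begin{lemma}\label{le:sandwich}
If a $(dH+H-1)$-solution exists, then $\mathcal B(d,H)$ is winning.
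If $\mathcal B(d,H)$ is winning, then the supervisor of Lemma~\ref{le:arena} is a $dH$-solution.
\end{lemma}

\begin{proof}
By induction, after a history of length $t$ we have $Y^e=Y_{(\lfloor t/H\rfloor-d+e)H,\,t}$.
By~\eqref{eq:nested},
\[
Y_{t-(dH+H-1),\,t}\subseteq Y^0\subseteq Y_{t-dH,\,t}.
\]
A move is undefined exactly when the new $Y^0$ would be empty.
Hence the histories of a $(dH+H-1)$-solution label paths, and every history that labels a path is $dH$-covered.
Apply Lemma~\ref{le:arena}.
\end{proof}

\subsection{An upper bound on $K$ for enforcement}

For verification, $K$-SSO coincides with Inf-SSO once $K$ is large~\cite{Ma2021}.
The analogous statement for enforcement is false.

\begin{example}\label{ex:wait}
Let $X=\{1,\ldots,5\}$, $X_0=\{1,2\}$, $X_S=\{2,5\}$, and $X_m=\{4,5\}$, with transitions
\[
1\xrightarrow{a}1,\quad1\xrightarrow{b}5,\quad2\xrightarrow{a}3,\quad3\xrightarrow{a}3,\quad3\xrightarrow{b}4.
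\]
Both events are observable, and only $b$ is controllable.
Let $K\geq1$.
Every word $a^j$ is $K$-covered, and $a^jb$ is $K$-covered exactly when $j\geq K$.
Postponing $b$ for $K$ steps is thus a $K$-solution.
A nonblocking supervisor must allow some $a^jb$, so none enforces Inf-SSO.
Moreover, every $K$-solution has more than $K$ states, because its states are pairwise distinct up to the first time it enables $b$.
\end{example}

Nevertheless, the existence of a solution stops depending on $K$ at an exponential value.
Put
\[
N=4^n,\qquad H_0=(n+2)N,\qquad K^*=2H_0.
\]

\begin{theorem}\label{th:cutoff}
The following are equivalent:
\begin{itemize}
\item[(i)] a $K^*$-solution exists;
\item[(ii)] $\mathcal B(1,H_0)$ is winning;
\item[(iii)] a $K$-solution exists for every $K\in\mathbb N$.
\end{itemize}
If they hold, then for each $K\geq H_0$ a $K$-solution with at most $n8^nK$ states can be constructed in time polynomial in $2^nK$.
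\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Lemma~\ref{le:sandwich}.
Assume (ii).
We introduce arenas in which a shift may be postponed.

A \emph{triple} is $\tau=(Z,Y^0,Y^1)$ with $\emptyset\neq Y^0\subseteq Y^1\subseteq Z\setminus X_S$.
There are at most $N$ triples.
The states of $\mathcal C(H)$ are all pairs $(\tau,k)$ with $k\geq1$, and its initial state is that of $\mathcal B(1,H)$.
For each $(g,\sigma)$ there are two kinds of moves, present whenever the first component of the target is a triple:
\begin{align*}
(\tau,k)&\to\big((\bar Z,\bar Y^0,\bar Y^1),\max\{k-1,1\}\big)&&\text{(ordinary)},\\
(\tau,1)&\to\big((\bar Z,\bar Y^1,\bar Z\setminus X_S),H\big)&&\text{(shift)}.
\end{align*}
After a path of length $t$ from the initial state, $Y^0=Y_{i,t}$, where $i$ is the time of the last shift but one, or $0$ if there were fewer than two shifts.
Consecutive shifts are at least $H$ steps apart, so the history is $H$-covered.
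At most $NH$ states are reachable.
By Lemma~\ref{le:arena}, it suffices to show that $\mathcal C(H)$ is winning for every $H\geq H_0$.

Let $W$ be the greatest closed set of $\mathcal C(H_0)$.
It contains the initial state, because $\mathcal B(1,H_0)$ is a subautomaton of $\mathcal C(H_0)$.
Put $A_k=\{\tau:(\tau,k)\in W\}$.

\emph{Step 1: lowering the counter.}
Let $k'\leq k$.
Each move from $(\tau,k)$ to $(\tau',j)$ is matched by a move with the same label from $(\tau,k')$ to some $(\tau',j')$ with $j'\leq j$.
Thus the downward closure of $W$ in the counter is closed, and so it equals $W$.
Consequently $A_1\supseteq A_2\supseteq\cdots$, and a mode admissible at $(\tau,k)$ is admissible at $(\tau,k')$.

\emph{Step 2: raising a large counter.}
For a set $A$ of triples, let $\Phi(A)$ consist of the triples $\tau$ for which some mode $g$ satisfies (a) and (b) with $E_W$ replaced by $\{\sigma:(\bar Z,\bar Y^0,\bar Y^1)\in A\}$.
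We claim that
\[
A_k=\Phi(A_{k-1})\qquad(k\geq2).
\]
The inclusion $\subseteq$ holds because every state of $W$ has an admissible mode.
Conversely, let $\tau\in\Phi(A_{k-1})$, so that some mode is admissible at $(\tau,k)$.
By (b), each $x\in Z$ either reaches $X_m$ under this mode, or has a step to a pair whose arena state lies in $W$.
That pair has a completion.
Hence $W\cup\{(\tau,k)\}$ is closed, which proves the claim.

The decreasing sequence $(A_k)$ is therefore constant from its first repetition on, and in particular for $k\geq N+1$.
It follows that $E_W((\tau,k),g)$ does not depend on $k$ for $k\geq N+2$.
Together with Step 1, this gives:
\begin{itemize}
\item[$(*)$] If $k\geq N+2$, $(\tau,k)\in W$, and $g$ is admissible at $(\tau,k)$, then $(\tau,k')\in W$ and $g$ is admissible at $(\tau,k')$ for every $k'\geq1$.
\end{itemize}

\emph{Step 3: stretching completions.}
Fix $H\geq H_0$.
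The arenas $\mathcal C(H_0)$ and $\mathcal C(H)$ differ only in the counter value at the start and after a shift.
Since $A_H=A_{H_0}$, the set $W$ contains both initial states, and the admissible modes with respect to $W$ are the same in both arenas.
It remains to convert a completion in $\mathcal C(H_0)$ into one in $\mathcal C(H)$.

Cut the completion at its shifts, and keep the part before the first shift.
Each later part consists of pairs $((\tau_i,k_i),x_i)$, $0\leq i\leq r$, joined by ordinary moves, with $k_i=\max\{H_0-i,1\}$.
We must replace it by a part that starts with counter $H$ and, if a shift follows, ends with counter $1$.
For $i\leq nN$ we have $k_i\geq2N\geq N+2$, so $(*)$ applies at these positions.

If $r<nN$, then $k_r>1$ and no shift follows.
By $(*)$, the same triples, system states, and modes can be used with the counter starting at $H$.

If $r\geq nN$, there are $0\leq i<j\leq nN$ with $(\tau_i,x_i)=(\tau_j,x_j)$.
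Start with counter $H$, and traverse the loop from position $i$ to position $j$ an additional $H$ times.
By $(*)$, all states visited lie in $W$ and all modes used are admissible.
The counter is now $1$.
By Step 1, the rest of the part can be followed with counter $1$, so a subsequent shift is available.

Thus $W$ is closed in $\mathcal C(H)$, and $\mathcal C(H)$ is winning.
\end{proof}

\subsection{Exact and approximate enforcement}

The preceding results give Algorithm~\ref{algo:1}.

\begin{algorithm}
\caption{Deciding enforceability of $K$-SSO}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE A system $G$, the sets $\Sigma_o$, $\Sigma_c$, $X_S$, and $K\in\mathbb N$.
\ENSURE ``Yes'' exactly when a $K$-solution exists.
\IF{$K<K^*$}
\STATE Build the arena $\mathcal B(K,1)$
\ELSE
\STATE Build the arena $\mathcal B(1,H_0)$
\ENDIF
\STATE Compute its greatest closed set $W$
\RETURN ``Yes'' if $q_{\rm in}\in W$, and ``No'' otherwise
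\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Algorithm~\ref{algo:1} decides the enforcement problem.
It takes time $(K+2)^{O(n)}$ for $K<K^*$ and $2^{O(n)}$ for $K\geq K^*$, hence $2^{O(n^2)}$ for every $K$.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{le:sandwich} with $H=1$ and from Theorem~\ref{th:cutoff}.
The two arenas have at most $(K+3)^n$ and $4^nH_0$ states, respectively.
Apply Lemma~\ref{le:arena}(iii) and $K^*=2^{O(n)}$.
\end{proof}

A small loss in the horizon makes the supervisor much smaller.
If a $0$-solution exists, let $\kappa(G)\in\mathbb N\cup\{\infty\}$ be the supremum of the integers $K$ for which a $K$-solution exists.

\begin{theorem}\label{th:approx}
Let $0<\varepsilon\leq1$.
\begin{itemize}
\item[(i)] If $K\geq1$ and a $\lfloor(1+\varepsilon)K\rfloor$-solution exists, then there is a $K$-solution with at most $nK(12/\varepsilon)^n$ states. It can be constructed in time polynomial in this bound.
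\item[(ii)] Suppose a $0$-solution exists. In time $(2/\varepsilon)^{O(n)}$ one can decide whether $\kappa(G)=\infty$ and, if not, compute an integer $K\geq\lfloor\kappa(G)/(1+\varepsilon)\rfloor$ together with a $K$-solution.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $H=\lfloor\varepsilon K/2\rfloor+1$ and $d=\lceil K/H\rceil$.
Then $dH\geq K$ and
\[
dH+H-1\leq K+2(H-1)\leq(1+\varepsilon)K.
\]
Also $H\leq K$ and $d+3\leq2/\varepsilon+4\leq6/\varepsilon$.
So $\mathcal B(d,H)$ has at most $K(6/\varepsilon)^n$ states, and Lemmas~\ref{le:arena} and~\ref{le:sandwich} apply.

(ii) Test whether $\kappa(G)=\infty$ by Theorem~\ref{th:cutoff}.
If not, then $\kappa(G)<K^*$.
Solve $\mathcal B(0,1)$ for $K=0$, and the arena from (i) for each $1\leq K<K^*$.
Return the largest $K$ whose arena is winning, with the corresponding supervisor.
This is a $K$-solution by Lemma~\ref{le:sandwich}, and the same lemma shows that the arena for $\lfloor\kappa(G)/(1+\varepsilon)\rfloor$ is winning.
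\end{proof}

\section{Lower bounds for enforcement}\label{sec4}

\subsection{The lower-bound theorem}

We consider two classes of deterministic normal systems:
\begin{itemize}
\item \emph{Class A:} $\Sigma_c\subseteq\Sigma_o$, and $X_m$ is arbitrary.
\item \emph{Class B:} $\Sigma_c$ is arbitrary, and $X_m=X$.
\end{itemize}
In Class B, opacity is the only requirement on the supervisor.

\begin{theorem}\label{th:lower}
Let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing, with $\varphi(n)$ computable in space $O(n)$, $\varphi(2n)=O(\varphi(n))$, and $2\log_2n\leq\varphi(n)\leq n$ for large $n$.
For each of Classes A and B there are $\gamma>0$ and a fixed event set for which the following hold, even when $K\leq2^{\varphi(n)}$.
\begin{itemize}
\item[(i)] No deterministic algorithm decides the enforcement problem in time $O(2^{\gamma n\varphi(n)})$.
\item[(ii)] For infinitely many $n$, some $n$-state instance has a $K$-solution but none with fewer than $2^{\gamma n\varphi(n)}$ states.
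\end{itemize}
\end{theorem}

The choice $\varphi(n)=n$ matches the bound $2^{O(n^2)}$ of Theorem~\ref{th:alg}.
The other choices show that the exponent $n\log K$ is also optimal for smaller horizons, down to $K=O(n^2)$.

The proof simulates an alternating Turing machine with $m\ell$ tape cells by a system with $O(m+\ell)$ states, apart from those storing the input.
The supervisor writes the computation.
The system checks each step in isolation, and opacity forces the output of one step to be the input of the next.

\subsection{Encoding of computations}

Fix a one-tape alternating Turing machine $M$ that halts on every branch.
Assume that its initial configuration is non-halting and that each non-halting configuration $U$ has two successors, numbered $0$ and $1$ and possibly equal.
Let ${\rm next}(U,i,j)$ be successor $i$ if $U$ is existential and successor $j$ if $U$ is universal.
Configurations are words over $\Gamma=\{0,\ldots,b-1\}$, $b\geq2$, with the control state recorded in the scanned cell.

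Fix an input of length $s$ and integers $m,\ell\geq1$ such that $M$ uses at most $m\ell$ cells on it.
Constants in $O(\cdot)$ may depend on $M$.
Put $B=b^\ell$.
We identify a number in $\{0,\ldots,B-1\}$ with its $\ell$ digits, least significant first.
A configuration is then a list of $m$ such numbers.

The alphabet consists of the \emph{data letters} $\{0,1,2,3\}\times\Gamma^3$, the \emph{flags} $\mathtt r,\mathtt w,\mathtt o$, and the letters $\mathtt a_0,\mathtt a_1,\mathtt e_0,\mathtt e_1,\#,\$$.
The \emph{turn automaton} has three states, $\mathsf{sup}$ (initial), $\mathsf{env}$, and $\mathsf{end}$.
From $\mathsf{sup}$, each $\mathtt a_i$ leads to $\mathsf{env}$, the letter $\$$ leads to $\mathsf{end}$, and all other letters except $\mathtt e_0,\mathtt e_1$ loop.
From $\mathsf{env}$, each $\mathtt e_j$ leads to $\mathsf{sup}$.
There are no other transitions.
A \emph{play} is a word read by this automaton that is infinite or ends with $\$$.

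For $0\leq p\leq3$ and $0\leq c,u,v<B$, the \emph{row} $(p,c,u,v)$ consists of $\ell$ data letters and then one flag.
The $j$th data letter contains $p$ and the $j$th digits of $c,u,v$.
The flag is
\begin{equation}\label{eq:flag}
\begin{cases}
\mathtt r&\text{if }(p,c)\in\{(0,u),(2,B-1-u)\},\\
\mathtt w&\text{if }(p,c)\in\{(1,v),(3,B-1-v)\},\\
\mathtt o&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{frame} $F(u,v)$ is $\#$ followed by the $4B$ rows $(p,c,u,v)$ in lexicographic order of $(p,c)$.
A \emph{round} is a word
\[
\mathtt a_i\,\mathtt e_j\,F(u_1,v_1)\cdots F(u_m,v_m).
\]
Its \emph{source} is $U=u_1\cdots u_m$ and its \emph{target} is $V=v_1\cdots v_m$.
All rounds have the same length $\Pi$, and we define the horizon by
\begin{equation}\label{eq:K}
\Pi=2+m\big(1+4B(\ell+1)\big),\quad K=\Pi-B(\ell+1).
\end{equation}

A play is \emph{legal} if it is an infinite sequence of rounds, or a nonempty finite sequence of rounds followed by $\$$, and
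\begin{itemize}
\item[(L1)] the first source is the initial configuration;
\item[(L2)] in each round, $U$ is a non-halting configuration and $V={\rm next}(U,i,j)$;
\item[(L3)] if the play is finite, its last target is accepting.
\end{itemize}
Legality does not relate the target of a round to the source of the next one.

\begin{lemma}\label{le:monitor}
In time polynomial in $s+m+\ell$ one can construct an automaton $\mathcal N$ with $O(s+m+\ell)$ states, including an absorbing state $\bot$, such that a play is legal if and only if no run of $\mathcal N$ on a prefix of it reaches $\bot$.
The automaton has $O(1)$ initial states, and one or two successors for every state and letter.
\end{lemma}

\begin{proof}
Take the disjoint union of the following automata, and identify their error states with $\bot$.

1) Deterministic automata with $O(1)$, $O(\ell)$, and $O(m)$ states check, respectively, the order of the kinds of letters, that every row has $\ell$ data letters, and that every round has $m$ frames.

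2) A deterministic automaton with $O(1)$ states checks that $p$ is constant in each row and that the flag obeys~\eqref{eq:flag}.
These are digitwise tests, since the digits of $B-1-u$ are the complements of those of $u$.
It also checks that a frame starts with $p=c=0$ and ends exactly after a row with $p=3$ and $c=B-1$.
Within a frame, it checks that $p$ increases by one after a row with $c=B-1$ and is otherwise unchanged.

3) An automaton with $O(\ell)$ states checks that consecutive rows of a frame have the same $u$ and $v$, and that $c$ increases by one modulo $B$.
Its main branch remembers whether all previous digits of $c$ in the current row equal $b-1$.
At each data letter it therefore knows the three digits required $\ell+1$ positions later.
It starts a second branch that stores these digits, counts to that position, and enters $\bot$ on a mismatch.
After a match, or on reading $\#$, $\mathtt a_i$, or $\$$, the second branch enters a harmless sink.

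4) Two deterministic automata read $\mathtt a_i\mathtt e_j$ and the first row of each frame, and so see $U$ and $V$ in parallel.
One has $O(s)$ states and checks (L1).
The other has $O(1)$ states and checks (L2) and (L3), which is possible because a machine step changes a configuration only locally.
They report an error at the latest on the first letter after the round.

A legal play causes no error.
Conversely, if there is no error, then 1)--3) force every frame to have the prescribed $4B$ rows and the play to consist of complete rounds, possibly followed by $\$$.
By 4), it is legal.
\end{proof}

\subsection{Opacity as a memory}

The \emph{decoy automaton} $\mathcal D$ has states $z,y_0,\ldots,y_{2m}$, of which $z$ and $y_0$ are initial.
The state $z$ loops on all letters, and each $y_i$ loops on all letters except $\mathtt r$.
The remaining transitions are
\[
z\xrightarrow{\mathtt w}y_0,\qquad y_i\xrightarrow{\mathtt r}y_{i+1}\ (i<2m),\qquad y_{2m}\xrightarrow{\mathtt r}z.
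\]

Let $G_A$ be the product of the turn automaton with the disjoint union of $\mathcal N$ and $\mathcal D$.
All events are observable, and all except $\mathtt e_0,\mathtt e_1$ are controllable.
A state is non-secret exactly when its second component is some $y_i$.
The marked states are the pairs $(\mathsf{end},x)$ with $x\neq\bot$.
The system has $O(s+m+\ell)$ states, and every run can be extended by every letter that the turn automaton allows.
There is only one mode, so we identify histories with words.

\begin{lemma}\label{le:memory}
Let $K$ be given by~\eqref{eq:K}.
All finite prefixes of a legal play are $K$-covered in $G_A$ if and only if the source of every round after the first equals the target of the preceding round.
\end{lemma}

\begin{proof}
The flags $\mathtt r$ and $\mathtt w$ alternate, and each occurs $2m$ times per round.
Let $r_1<w_1<r_2<w_2<\cdots$ be their positions.
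The run that starts in $y_0$ stays non-secret until it enters $z$ at time $r_{2m+1}$.
A run that moves from $z$ to $y_0$ at time $w_j$ stays non-secret until it returns to $z$ at time $r_{j+2m+1}$.
There are no other non-secret stretches.

Prefixes of length $t<r_{2m+1}$ are thus covered for every horizon.
For a longer prefix, let $r_{j+2m}$ be the position of its last $\mathtt r$, where $j\geq1$.
The earliest non-secret stretch that lasts until time $t$ begins at $w_j$.
So the prefix is $K'$-covered exactly when $t-w_j\geq K'$.
Hence, for any $K'$, all prefixes are $K'$-covered if and only if
\begin{equation}\label{eq:gap}
r_{j+2m}-w_j\geq K'\quad\text{whenever $r_{j+2m}$ exists}.
\end{equation}

Consider a frame $F(u,v)$, and the frame $F(u',v')$ that starts $\Pi$ positions later.
If $w_j,w_{j+1}$ lie in the former, then $r_{j+2m},r_{j+1+2m}$ lie in the latter.
The flag of row $(p,c)$ occurs $(pB+c+1)(\ell+1)$ positions after the $\#$ of its frame.
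By~\eqref{eq:flag} and~\eqref{eq:K},
\begin{equation}\label{eq:two}
\begin{aligned}
r_{j+2m}-w_j&=K+(u'-v)(\ell+1),\\
r_{j+1+2m}-w_{j+1}&=K+(v-u')(\ell+1).
\end{aligned}
\end{equation}
Both values are at least $K$ exactly when $u'=v$.
\end{proof}

A \emph{strategy tree} is a nonempty prefix-closed set $T$ of words read by the turn automaton, in which every word leading to $\mathsf{sup}$ has at least one child and every word leading to $\mathsf{env}$ has both children.
Its maximal branches are plays.
The tree is \emph{good} if all these plays are legal and all its words are $K$-covered in $G_A$.

\begin{lemma}\label{le:tree}
Every maximal branch of a good tree is finite and spells an accepting computation path of $M$, one step per round.
A good tree exists if and only if $M$ accepts the input.
\end{lemma}

\begin{proof}
By (L1), (L2), and Lemma~\ref{le:memory}, each maximal branch spells a computation path.
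It is finite because $M$ halts, and accepting by (L3).

If $M$ accepts, choose each $\mathtt a_i$ according to an accepting strategy, write the correct frames after each $\mathtt e_j$, and write $\$$ on reaching an accepting configuration.
This tree is good by Lemma~\ref{le:memory}.

Suppose $M$ rejects and $T$ is good.
Descend through $T$, answering each $\mathtt a_i$ by an $\mathtt e_j$ such that $M$ still rejects from the next configuration.
This branch never reaches an accepting configuration, a contradiction.
\end{proof}

\subsection{Reduction to the enforcement problem}

We derive a second system $G_B$ from $G_A$.
For every state $x$ and every letter $\sigma$ allowed at $x$, replace the $\sigma$-transitions from $x$ by
\[
x\xrightarrow{h_\sigma}x_\sigma\xrightarrow{\flat}x'_\sigma\xrightarrow{\sigma}y,
\]
where $y$ ranges over the old $\sigma$-successors of $x$.
The new states $x_\sigma,x'_\sigma$ are secret exactly when $x$ is.
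Add a secret state $\dagger$ without outgoing transitions.
Add $x\xrightarrow{\flat}\dagger$ for each secret state $x$ of $G_A$ whose turn is not $\mathsf{end}$, and $x\xrightarrow{!}\dagger$ for each state $x$ of $G_A$ with second component $\bot$.

The events $h_\sigma$ are unobservable, and they are controllable unless $\sigma\in\{\mathtt e_0,\mathtt e_1\}$.
All other events of $G_B$ are observable and uncontrollable.
All states are marked.

\begin{lemma}\label{le:reduction}
The following are equivalent: $M$ accepts the input; $G_A$ has a $K$-solution; $G_B$ has a $2K$-solution.
If every accepting path of $M$ on the input has at least $L$ steps, then each of these solutions has at least $L/3$ states.
\end{lemma}

\begin{proof}
Let $S$ be a $K$-solution for $G_A$, and let $T$ be its set of observations.
Every run of $G_A$ on a word of $T$ is a closed-loop run.
By nonblockingness, no such run reaches $\bot$, and every word of $T$ not ending with $\$$ has a child.
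Since $\mathtt e_0,\mathtt e_1$ are uncontrollable, $T$ is a strategy tree.
It is good by Lemma~\ref{le:monitor} and $K$-SSO.

Conversely, a good tree is the observation set of a supervisor for $G_A$, and the closed loop is $K$-SSO.
Any run can be continued along a maximal branch.
The branch ends with $\$$ and the run avoids $\bot$, so it ends in a marked state.

For $G_B$, write $\bar\alpha=\flat\sigma_1\cdots\flat\sigma_t$ when $\alpha=\sigma_1\cdots\sigma_t$.
Given a supervisor, let $T$ be the set of words $\alpha$ such that $\bar\alpha$ is an observation.
The children of $\alpha\in T$ are given by the letters $\sigma$ allowed by the turn for which $h_\sigma$ is enabled after $\bar\alpha$.
The closed-loop runs with observation $\bar\alpha$, stopped at the last observable event, correspond to all runs of $G_A$ on $\alpha$.
A state visited at time $i$ in $G_A$ corresponds to states of the same secrecy at times $2i$ and $2i+1$.
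Hence the history of $\bar\alpha$ is $2K$-covered exactly when $\alpha$ is $K$-covered.

Suppose the supervisor is a $2K$-solution.
If $\alpha\in T$ does not end with $\$$, then $\bar\alpha\flat$ is an observation, because $z$ is always reached.
If $\alpha$ had no child, all runs with this observation would end in $\dagger$, violating opacity.
Likewise, if $\alpha$ led to $\bot$, the observation $\bar\alpha\,!$ would violate opacity.
Thus $T$ is good.

Conversely, given a good tree $T$, enable a controllable $h_\sigma$ after $\bar\alpha$ exactly when $\alpha\sigma\in T$.
The observations are $\bar\alpha$ for $\alpha\in T$, and $\bar\alpha\flat$ for those $\alpha$ that have a child $\alpha\sigma$.
The former are $2K$-covered.
For the latter, extend a covering run by $h_\sigma\flat$.
Lemma~\ref{le:tree} now gives the equivalence.

Finally, consider a solution with $J$ states for either system.
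Associate with $\alpha\in T$ its turn and the state of the supervisor after $\alpha$, or after $\bar\alpha$.
This pair determines the children of $\alpha$ and their pairs.
A branch with at least $3J$ letters would repeat a pair and so yield an infinite branch.
By Lemma~\ref{le:tree}, it follows that $L<3J$.
\end{proof}

Both systems can be made deterministic at the cost of a constant factor in size.
Whenever a state has two successors under an event, redirect that event to a new state, and connect the new state to the two successors by distinct unobservable uncontrollable events.
Replace the $O(1)$ initial states by one new initial state in the same way.
This needs $O(1)$ additional events.
A new state is secret exactly when all its successors are, and it is marked only in $G_B$.

A new state is visited at the same time as its successors, and it is non-secret exactly when one of them is.
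Covering runs therefore translate in both directions.
Nonblockingness is unaffected, since the new events cannot be disabled.
Hence the solutions are unchanged.
The resulting systems are normal and belong to Classes A and B, respectively.

\medskip
\noindent\emph{Proof of Theorem~\ref{th:lower}:}
Let $f(s)=s\varphi(s)$.
Then $f$ is space-constructible and $2^f$ is time-constructible.
Suppose $M$ uses at most $Cf(s)$ cells, where $C\geq1$.
For large $s$, choose
\[
\ell=\left\lfloor\frac{\varphi(s)}{4\lceil\log_2b\rceil}\right\rfloor,\qquad m=\left\lceil\frac{Cf(s)}{\ell}\right\rceil.
\]
Then $\ell\leq s\leq m=O(s)$.
The number $n$ of states of either system satisfies $m\leq n=O(s)$, so
\begin{equation}\label{eq:size}
n\varphi(n)=O(f(s)).
\end{equation}
Also $m\leq2^{\varphi(n)/2}$ and $B\leq2^{\varphi(n)/4}$.
For large $s$, this gives
\[
2K\leq10mB(\ell+1)\leq10(\varphi(n)+1)2^{3\varphi(n)/4}\leq2^{\varphi(n)}.
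\]
The instance can be computed in time $2^{O(s)}$, including the evaluation of $\varphi(s)$.
Its event set depends only on $M$, and we take an event set large enough for both machines used below.

(i) By the time hierarchy theorem~\cite{Hartmanis1965}, some language is decidable in deterministic time $O(2^{f(s)})$ but not in time $O(2^{f(s)/3})$.
By~\cite{Chandra1981}, deterministic time $2^{O(f)}$ equals alternating space $O(f)$.
So the language is accepted by an alternating machine $M$ in space $O(f)$.
Since $f(s)\geq s$ is space-constructible, $M$ can be put in the form assumed above, with a step counter to make every branch halt.
By Lemma~\ref{le:reduction} and~\eqref{eq:size}, an algorithm with running time $O(2^{\gamma n\varphi(n)})$ would decide the language in time $2^{O(s)}+2^{O(\gamma f(s))}$.
For sufficiently small $\gamma$ this is $O(2^{f(s)/3})$, a contradiction.

(ii) Let $M$ count to $2^{f(s)}$ in binary and then accept.
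By Lemma~\ref{le:reduction}, solutions exist and each has at least $2^{f(s)}/3$ states.
By~\eqref{eq:size}, this is at least $2^{\gamma n\varphi(n)}$ for small $\gamma$ and large $s$.
\hfill$\blacksquare$
\medskip

The construction also shows that $K^*$ must be exponential.

\begin{corollary}
For infinitely many $n$, some $n$-state system of Class A satisfies $2^{\Omega(n)}\leq\kappa(G)<\infty$.
\end{corollary}

\begin{proof}
Take the deterministic version of $G_A$ for the counting machine with $\varphi(n)=n$.
It has a $K$-solution, and $K\geq B=2^{\Omega(n)}$.
A $(K+1)$-solution would give a good tree whose branches have at least two rounds and satisfy~\eqref{eq:gap} with $K'=K+1$.
This is impossible, because the two values in~\eqref{eq:two} sum to $2K$.
\end{proof}

\begin{remark}
The quadratic exponent is due to the finite horizon.
Lemma~\ref{le:arena}, applied to the at most $3^n$ pairs $(Z_t,Y_{0,t})$ with $Y_{0,t}\neq\emptyset$, decides nonblocking enforcement of Inf-SSO in time $2^{O(n)}$.
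By Theorem~\ref{th:alg}, the same bound holds for constant $K$ and for $K\geq K^*$.
Intermediate horizons are therefore strictly harder than both extremes.
\end{remark}

\begin{remark}
The restrictions defining Classes A and B cannot be imposed together in Theorem~\ref{th:lower}.
If $\Sigma_c\subseteq\Sigma_o$ and $X_m=X$, then disabling events removes observations without changing the runs that explain the remaining ones.
A solution then exists exactly when disabling all controllable events is a solution.
This is a verification problem, which for these systems takes time $2^{O(n)}$~\cite{Han2022,Balun2022}.
\end{remark}

\section{Concluding remarks}\label{sec5}

We have determined the complexity of enforcing strong $K$-step opacity by a known supervisor that shares the intruder's observations.
As in verification, $K$ can be removed from the cost of the decision problem.
For a sufficiently large fixed event set, however, the optimal exponent is of order $n^2$ once nonblockingness or unobservable controllable events are present.
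Giving up any fixed fraction of the horizon brings the cost back to $2^{O(n)}$.

Two questions remain open here.
The largest finite value of $\kappa(G)$ is exponential in $n$ and less than $2(n+2)4^n$, but we have not determined the base of the exponential.
It would also be useful to know whether the memory effect of Lemma~\ref{le:memory} yields the same lower bound for enforcement by insertion or edit functions.

\end{document}
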